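# What the gradient descent akin method computes: Ekeland points, exactness and linear convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The gradient descent akin method (GDAM) of Chen, Bletzinger, Gauger and Ye has been analyzed in continuous time, as an approximation whose error vanishes when its parameter $\zeta$ tends to one. We ask what it computes when $\zeta$ is held fixed. For a linear objective with smooth convex or semidefinite constraints, it computes a point of Ekeland's variational principle with the constant $\sqrt{1-\zeta^2}$. This gives a necessary and sufficient condition for the method to be exact. With an explicit step size the iterates converge linearly, without an error bound or strict complementarity. A bounded number of small reductions of $\zeta$ makes the rate polynomial in the order of the constraint matrix, with no dependence on the dimension. Convexity alone cannot give such a rate. We prove that deterministic subgradient methods need $\sigma^{-2}\log^2(1/\epsilon)$ queries, up to lower-order logarithms, to come within $\epsilon$ of a point with a subgradient of norm at most $\sigma$, and that this many suffice.

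**AMS classification:** 90C22; 90C25; 90C51; 90C60

## 1. Introduction

This paper concerns the convex problem
$$
\text{minimize } f(x)=\langle u,x\rangle\qquad\text{subject to } S(x)\succeq0, \tag{P}
$$
where $|u|=1$ and $S$ is a concave map from $\mathbb R^n$ to the symmetric $m\times m$ matrices. An affine $S$ gives a semidefinite program, and $S=\operatorname{diag}(-g_1,\dots,-g_m)$ gives convex constraints $g_i\le0$. A nonlinear convex objective can be moved into the constraints through its epigraph.

Write $\Omega=\{S\succeq0\}$, $\Omega_-=\{S\succ0\}$ and $\Phi=-\log\det S$. For (P), the method of Chen, Bletzinger, Gauger and Ye [6] reads
$$
x_{k+1}=x_k+\alpha_k\mathbf s_\zeta(x_k),\qquad \mathbf s_\zeta(x)=-u-\zeta\frac{\nabla\Phi(x)}{|\nabla\Phi(x)|},\qquad 0<\zeta<1, \tag{GDAM}
$$
with $\mathbf s_\zeta(x)=-u$ where $\nabla\Phi(x)=0$. They bound the final KKT residual of the associated flow by $\sqrt{2(1-\zeta)}$, which justifies the limit $\zeta\to1$. Their semidefinite experiments use one value of $\zeta$ for all instances, and they suggest that this parameter may have a deeper meaning. We therefore ask:

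*Which points does GDAM compute for a fixed $\zeta$, and how fast?*

Throughout, $\omega=\sqrt{1-\zeta^2}$. If $f$ is bounded below on $\Omega$, Ekeland's principle [10] provides, for each $x_0\in\Omega$, a point $z\in\Omega$ with
$$
f(z)+\omega|z-x_0|\le f(x_0), \tag{E1}
$$
$$
f(x)+\omega|x-z|>f(z)\quad\text{for all }x\in\Omega\setminus\{z\}. \tag{E2}
$$
We call a point $z\in\Omega$ satisfying (E2) an *$\omega$-Ekeland point*.

### 1.1. Main contributions

1. With an explicit step size, GDAM converges to a point satisfying (E1) and (E2), and its limits are dense among the $\omega$-Ekeland points. It solves (P) from every initialization if and only if (P) has weak sharp minima with modulus $\omega$ (Theorem 5.3).
2. The convergence is globally linear on every instance (Theorem 5.5). The limit is a strictly complementary solution for an objective vector within distance $\omega$ of $u$ (Corollary 5.6).
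3. If $\zeta$ may be lowered slightly, a bounded number of times, the rate becomes polynomial in $m$, $1/\omega$ and the conditioning of the initial point (Theorem 6.1).
4. No deterministic subgradient method has a dimension-free linear rate for the corresponding task on Lipschitz convex functions. The best rate is exponential in the *square root* of the number of queries, up to a logarithm in the exponent (Theorem 7.2 and Proposition 7.3).

### 1.2. Organization of paper

Section 2 discusses earlier work. Section 3 gives a geometric description of the search direction, and section 4 illustrates it. Fixed $\zeta$ is treated in section 5 and decreasing $\zeta$ in section 6. Section 7 applies the results to small subgradients and proves the lower bound. Section 8 lists limitations and open questions.

## 2. Related works

### 2.1. The gradient descent akin method

The convergence theory in [6, 7] covers nonconvex problems. It concerns the flow, and it treats several constraints through a sublevel set of $\Phi$. We know of no earlier convergence theorem for the iteration itself.

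Two ingredients of our proof have close relatives. The ball in Lemma 5.2 is of the kind used in the moving balls method [3]. Also, by Lemma 3.1, GDAM for (P) is a dual space preconditioned gradient method for $\Phi$ in the sense of Maddison, Paulin, Teh and Doucet [18], and (9) corresponds to their descent inequality. Their iterates approach a minimizer, whereas here $\Phi$ tends to $+\infty$.

### 2.2. Variational principles and sharp minima

The cone in section 3 is that of Bishop and Phelps [4], and its relation to Ekeland's principle is classical. Weak sharp minima are the usual condition for finite termination of optimization methods [5]. Every solvable linear program has them, by Hoffman's bound [12]. What is new here is that an explicit barrier iteration realizes Ekeland's principle with no loss in the constant.

### 2.3. First-order methods for semidefinite programming

Under strict complementarity, local linear convergence is known for ADMM [14] and for the primal-dual hybrid gradient method [13]. Ding and Yang [9] obtain global linear convergence when a strictly complementary solution exists. We make no such assumption, but our target is different: the limit is feasible for (P) and optimal for a nearby objective. Strict complementarity holds for generic data [1], and GDAM selects a nearby objective with this property deterministically.

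### 2.4. Small subgradients of convex functions

Consider finding a point within distance $\epsilon$ of a point where a Lipschitz convex function has a subgradient of norm at most $\sigma$. Davis and Drusvyatskiy [8], using the recursive regularization of Allen-Zhu [2], give the bound $\tilde O(\sigma^{-2}\epsilon^{-2})$. For the weaker Goldstein notion, Kornowski and Shamir [16] give $\tilde O(\sigma^{-2}\epsilon^{-2/3})$, together with lower bounds of order $\sigma^{-2}$ and $\sqrt{\log(1/\epsilon)}$ that also hold for randomized methods.

Section 7 nearly closes this gap for deterministic methods. It shows that the task is harder than minimizing a sharp function of modulus $\sigma$, which takes $O(\sigma^{-2}\log(1/\epsilon))$ queries [11]. The proof uses a resisting oracle in the tradition of [19]. Blocks of coordinates also appear in recent nonconvex lower bounds [15].

## 3. Deriving the search direction from a ball and a cone

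Define
$$
B_\zeta=\{s:|s+u|\le\zeta\},\qquad K=\{e:-\langle u,e\rangle\ge\omega|e|\}.
$$
Condition (E1) says $z\in x_0+K$, and (E2) says $\Omega\cap(z+K)=\{z\}$. As in [6], let $\theta(x)$ be the angle between $u$ and $\nabla\Phi(x)$. The set $\Theta_\mu=\{\cos\theta<-\mu\}$ is the cosine neighborhood of the central path.

**Lemma 3.1.** *We have $K=\{ts:t\ge0,\ s\in B_\zeta\}$. Every $s\in B_\zeta$ satisfies $|s|\le2$ and $-\langle u,s\rangle\ge1-\zeta$. The direction $\mathbf s_\zeta(x)$ attains the minimum in*
$$
h_\zeta(x):=\min_{s\in B_\zeta}\langle\nabla\Phi(x),s\rangle=-\langle u,\nabla\Phi(x)\rangle-\zeta|\nabla\Phi(x)|. \tag{1}
$$
*In particular, $\Theta_\zeta=\{h_\zeta>0\}$.*

*Proof.* For $e\ne0$, the inclusion $te\in B_\zeta$ means $t^2|e|^2+2t\langle u,e\rangle+\omega^2\le0$. This has a solution $t>0$ exactly when $-\langle u,e\rangle\ge\omega|e|$. The remaining statements follow from the triangle and Cauchy–Schwarz inequalities. ∎

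Thus GDAM is forced to move within $K$, and it uses its remaining freedom to keep the barrier low. One expects it to stop only where $K$ contains no further feasible move.

## 4. Illustrative examples and intuition

### 4.1. A wedge

Minimize $x_2$ subject to $x_2\ge x_1$ and $x_2\ge-x_1$. Along each edge, the objective falls by $1/\sqrt2$ per unit length. If $\zeta<1/\sqrt2$, the edge directions lie outside $K$ and every boundary point is an $\omega$-Ekeland point. If $\zeta\ge1/\sqrt2$, only the vertex is. So the method becomes exact well before $\zeta$ reaches one.

### 4.2. A problem without strict complementarity

Minimize $x_2$ subject to $x_2\ge x_1^2$ and $x_1\ge0$. The central path is $(\sqrt{\eta/2},\,3\eta/2)$ for $\eta>0$. Its smallest slack is of order $\eta$, while its distance from the solution is of order $\sqrt\eta$. Following this path with steps bounded by the slack is therefore sublinear.

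The $\omega$-Ekeland points are $(t,t^2)$ with $0\le t\le\omega/(2\zeta)$. We will see that GDAM approaches one of them with slack *proportional* to the remaining distance. This is the source of its linear rate.

## 5. Global convergence

### 5.1. Assumptions and basic results

We assume:

- **(A1)** $f^\star=\inf_\Omega f>-\infty$.
- **(A2)** $S$ is twice continuously differentiable and concave in the semidefinite order, and $x_0\in\Omega_-$.

Then $\Phi$ is convex on $\Omega_-$, the slack $d(x)=\lambda_{\min}(S(x))$ is concave, and $\Omega$ is the closure of $\Omega_-$. Let $R$ be any upper bound for $|x-x_0|$ on $\Omega\cap(x_0+K)$, for example $R=(f(x_0)-f^\star)/\omega$. Put $U=\{x\in\Omega:|x-x_0|\le2R\}$. We normalize $S$ as follows:

- **(A3)** $\|DS(x)e\|_F\le|e|$ for $x\in U$, and $\nabla^2\Phi(x)\preceq d(x)^{-2}I$ for $x\in U\cap\Omega_-$.

This is no restriction. If $S'$ and $S''$ are the derivatives along a unit vector $e$, then
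$$
\langle\nabla^2\Phi\, e,e\rangle=\operatorname{tr}(S^{-1}S'S^{-1}S')-\operatorname{tr}(S^{-1}S'')\le d^{-2}\big(\|S'\|_F^2-d\operatorname{tr}S''\big).
$$
The bracket is bounded on the compact set $U$. Replacing $S$ by $cS$ multiplies it by $c^2$ and changes neither $\Omega$ nor $\nabla\Phi$.

By (A3), $|\nabla\Phi|\le m/d$ on $U\cap\Omega_-$, and
$$
S(x)\preceq S(y)+|x-y|I\qquad(x,y\in U). \tag{2}
$$
In particular, $d$ is 1-Lipschitz on $U$. The ray $x_0-tu$ reaches $\{d=0\}$ at some $t\le R$, so $d(x_0)\le R$.

Suppose $x\in\Omega_-$ and $|x-x_0|\le R$. Then $d(x)\le2R$, and applying (2) along segments from $x$ gives
$$
|y-x|\le\tfrac14d(x)\ \Longrightarrow\ y\in U,\quad d(y)\ge\tfrac34d(x),\quad\nabla^2\Phi(y)\preceq2d(x)^{-2}I. \tag{3}
$$

Concavity gives $DS(x)(y-x)\succeq S(y)-S(x)$. This yields the standard barrier inequality (cf. [20]) in the form
$$
\langle\nabla\Phi(x),y-x\rangle\le m-\operatorname{tr}\big(S(x)^{-1}S(y)\big)\le m\qquad(x\in\Omega_-,\ y\in\Omega). \tag{4}
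$$

#### 5.1.1. The step size

Write $d_k=d(x_k)$ and $p_k=\nabla\Phi(x_k)$, and set
$$
\kappa=\frac R{d_0}\ge1,\qquad\rho=\frac m{d_0},\qquad P_k=\max\{|p_k|,\rho\},\qquad\Gamma=\frac{12m\kappa^2}{1-\zeta}.
$$

> **Algorithm 1.** For $k=0,1,\dots$, put $\zeta_k=\zeta$, $s_k=\mathbf s_{\zeta_k}(x_k)$ and
> $$\alpha_k=\frac{d_k}8\min\{1,d_kP_k\},\qquad x_{k+1}=x_k+\alpha_ks_k. \tag{5}$$

An iteration needs one barrier gradient and one smallest eigenvalue. We call step $k$ *regular* if $|p_k|\ge\rho$. The floor $\rho$ prevents the steps from vanishing near a critical point of $\Phi$.

For use in section 6, Lemmas 5.1, 5.2 and 5.4 allow any positive sequence $\zeta=\zeta_0\ge\zeta_1\ge\cdots$. We abbreviate
$$
B_k=B_{\zeta_k},\qquad h_k=h_{\zeta_k}(x_k),\qquad h_k^-=h_{\zeta_{k-1}}(x_k)\le h_k.
$$

**Lemma 5.1.** *All iterates lie in $\Omega_-\cap(x_0+K)$, and*
$$
d_kP_k\ge\frac1{2\kappa},\qquad\alpha_k\ge\frac{d_k}{16\kappa},\qquad\alpha_kP_k\ge\frac1{32\kappa^2}. \tag{6}
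$$
*They converge to a point $z$ with $d(z)=0$, and $\Phi(x_k)\to\infty$, $|p_k|\to\infty$. The remaining times $\tau_k=\sum_{j\ge k}\alpha_j$ satisfy*
$$
\tau_0\le\frac R{1-\zeta},\qquad z-x_k=\tau_k\bar s_k\ \text{ with }\bar s_k\in B_k,\qquad d_k\le2\tau_k,\qquad\alpha_k\le\frac{\tau_k}4. \tag{7}
$$

*Proof.* Each step lies in the convex cone $K$ and has length at most $d_k/4$. The first claim follows from (3) by induction.

Taking $y=x_0$ in (4) gives
$$
d_0/d_k\le m+R|p_k|=\rho d_0+R|p_k|\le2RP_k,
$$
and (6) follows.

By Lemma 3.1, $(1-\zeta)\sum_{j<k}\alpha_j\le f(x_0)-f(x_k)\le R$. Hence $\tau_0\le R/(1-\zeta)$ and the iterates converge. The vector $\bar s_k$ is an average of the directions $s_j\in B_k$, $j\ge k$, so it lies in $B_k$.

Since $\alpha_k\to0$, (6) gives $d_k\to0$ and $|p_k|\to\infty$. As $S(x_k)$ is bounded, $\Phi(x_k)\to\infty$. Finally, $8\alpha_k\le d_k\le|x_k-z|\le2\tau_k$. ∎

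#### 5.1.2. An inscribed ball

**Lemma 5.2.** *If step $k$ is regular, then*
$$
\Phi(x_{k+1}-\alpha_ks)\le\Phi(x_k)\quad\text{for all }s\in B_k, \tag{8}
$$
*and consequently*
$$
h_k\le\frac{\Phi(x_{k+1})-\Phi(x_k)}{\alpha_k}\le h_{k+1}^-. \tag{9}
$$

*Proof.* Write $v=p_k/|p_k|$ and $s=-u-\zeta_kw$ with $|w|\le1$. Then $x_{k+1}-\alpha_ks=x_k+\alpha_ke$, where $e=\zeta_k(w-v)$. We have $\alpha_k|e|\le d_k/4$ and
$$
|e|^2\le2\zeta_k^2(1-\langle v,w\rangle)\le-2\langle v,e\rangle.
$$
By (3) and $\alpha_k\le d_k^2|p_k|/8$,
$$
\Phi(x_k+\alpha_ke)-\Phi(x_k)\le-\alpha_k|e|^2\Big(\frac{|p_k|}2-\frac{\alpha_k}{d_k^2}\Big)\le0.
$$
This proves (8).

The left inequality in (9) is convexity at $x_k$. By (8) and convexity at $x_{k+1}$, we have $\Phi(x_k)\ge\Phi(x_{k+1})-\alpha_k\langle p_{k+1},s\rangle$ for every $s\in B_k$. Choosing the minimizer in (1) gives the right inequality. ∎

### 5.2. Global convergence to Ekeland points

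Let $X^\star$ be the solution set of (P).

**Theorem 5.3.** *Assume (A1)–(A3), and let $z$ be the limit of Algorithm 1.*

*(a) The point $z$ satisfies (E1) and (E2), and $x_k\in\Theta_\zeta$ for all large $k$.*

*(b) If $x_0$ tends to an $\omega$-Ekeland point $y$, then $z$ tends to $y$.*

*(c) We have $z\in X^\star$ for every $x_0\in\Omega_-$ if and only if $X^\star\ne\emptyset$ and*
$$
f(x)-f^\star\ge\sqrt{1-\zeta^2}\,\operatorname{dist}(x,X^\star)\quad\text{for all }x\in\Omega. \tag{10}
$$

*Proof.* (a) Since $K$ is closed, $z\in x_0+K$, which is (E1).

All late steps are regular, so $h_k$ is eventually nondecreasing by (9). If it were bounded above, then (9) and $\tau_0<\infty$ would bound $\Phi(x_k)$. Hence $h_k\to+\infty$.

Suppose (E2) fails. Then $y=z+ts\in\Omega$ for some $t>0$ and $s\in B_\zeta$. By (4), (7) and (1),
$$
m\ge\langle p_k,y-x_k\rangle=\tau_k\langle p_k,\bar s_k\rangle+t\langle p_k,s\rangle\ge(\tau_k+t)h_k\to\infty,
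$$
a contradiction.

(b) As $x_0\to y$, the limits stay bounded by (E1) and (A1). Each of their cluster points lies in $\Omega\cap(y+K)=\{y\}$.

(c) If (10) holds and $z\notin X^\star$, then the projection of $z$ onto $X^\star$ violates (E2). Conversely, if $z\in X^\star$ for every $x_0$, then (E1) gives (10) at every point of $\Omega_-$. It extends to $\Omega$ by continuity. ∎

In particular, for every solvable, strictly feasible linear program there is a threshold below one such that every $\zeta$ above it yields an exact solution. For any solvable (P), condition (E2) gives $f(z)-f^\star\le\omega\operatorname{dist}(z,X^\star)$.

### 5.3. A linear rate on every instance

We compare the barrier along the iterates with a function built from their limit. Define
$$
\psi(\tau)=\log\det(S(z)+2\tau I),\qquad\Psi_k=\Phi(x_k)+\psi(\tau_k).
$$
The function $\psi$ is concave. If $\mu_i\ge0$ are the eigenvalues of $S(z)$, then $\tau\psi'(\tau)=\sum_i2\tau/(\mu_i+2\tau)$. At least one $\mu_i$ vanishes, so
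$$
\tau\psi'(\tau)\text{ is nondecreasing and lies in }[1,m]. \tag{11}
$$

Let $x=z-\tau s\in U\cap\Omega_-$ with $\tau>0$ and $|s|\le2$. By (2), $S(x)^{-1}\succeq(S(z)+2\tau I)^{-1}$. Hence $m-\operatorname{tr}(S(x)^{-1}S(z))\le\tau\psi'(\tau)$, and (4) with $y=z$ gives
$$
\langle\nabla\Phi(x),s\rangle\le\psi'(\tau).\qquad\text{In particular,}\quad h_k\le\psi'(\tau_k)\le m/\tau_k. \tag{12}
$$

**Lemma 5.4.** *If step $k$ is regular, then $\Psi_{k+1}\le\Psi_k$. For all $k$, we have $0\le\Psi_k\le m\log\Gamma$.*

*Proof.* Consider the segment $y(\tau)=z-\tau\bar s_{k+1}$ for $\tau_{k+1}\le\tau\le\tau_k$. Its endpoints are $x_{k+1}$ and $x_{k+1}-\alpha_k\bar s_{k+1}$. Both are within $d_k/4$ of $x_k$, so the segment lies in $U\cap\Omega_-$. Integrating (12) along it gives
$$
\Phi(x_{k+1})-\Phi(y(\tau_k))\le\psi(\tau_k)-\psi(\tau_{k+1}).
$$
For a regular step, $\Phi(y(\tau_k))\le\Phi(x_k)$ by (8), because $\bar s_{k+1}\in B_{k+1}\subseteq B_k$. This proves the first claim.

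By (2) and (7),
$$
S(x_k)\preceq S(z)+2\tau_kI\preceq S(x_k)+4\tau_kI.
$$
Thus $0\le\Psi_k\le m\log(1+4\tau_0/d_k)$.

Suppose that $k=0$ or that step $k-1$ is not regular. Then $d_k\ge3d_0/(8m\kappa)$, using (3) and (6) in the second case. Therefore
$$
1+\frac{4\tau_0}{d_k}\le1+\frac{32m\kappa^2}{3(1-\zeta)}\le\Gamma.
$$
For all other $k$, the upper bound follows by induction from the first claim. ∎

**Theorem 5.5.** *Under (A1)–(A3), Algorithm 1 satisfies, for all $k\ge0$,*
$$
\Gamma^{-m}\big(S(z)+2\tau_kI\big)\preceq S(x_k)\preceq S(z)+2\tau_kI \tag{13}
$$
*and*
$$
|x_k-z|\le\frac{2R}{1-\zeta}\Big(1-\frac1{8\kappa\Gamma^m}\Big)^k.
$$

*Proof.* Put $W=S(z)+2\tau_kI$. The eigenvalues of $W^{-1/2}S(x_k)W^{-1/2}$ lie in $(0,1]$, and their product is $e^{-\Psi_k}\ge\Gamma^{-m}$. So each of them is at least $\Gamma^{-m}$, which is (13).

It follows that $d_k\ge2\Gamma^{-m}\tau_k$. By (6), $\tau_k-\tau_{k+1}=\alpha_k\ge\tau_k/(8\kappa\Gamma^m)$. Now use $|x_k-z|\le2\tau_k$ and (7). ∎

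**Remark 1.** The same arguments apply to the flow $\dot x=\mathbf s_\zeta(x)$, run until it reaches the boundary at time $T$. There $\frac d{dt}\Phi=h_\zeta(x)\le\psi'(T-t)$, and $h_\zeta(x(t))$ is unbounded above. Hence the end point satisfies (E1) and (E2), and (13) holds with $\tau=T-t$.

**Remark 2.** A nonlinear objective should be moved into the constraints first. To see why, take unit vectors $u,v\in\mathbb R^2$ with $\langle u,v\rangle=-\zeta$, and let
$$
f(x)=\langle u,x\rangle+\tfrac12\langle Qx,x\rangle,\qquad g(x)=\langle v,x\rangle.
$$
When the flow of [6] passes through the origin, $\dot g=0$ and $\ddot g=\langle v+\zeta u,Q(u+\zeta v)\rangle$. The vectors $v+\zeta u$ and $u+\zeta v$ are linearly independent, so some $Q\succ0$ makes $\ddot g<0$. The flow then meets the boundary tangentially, and (13) fails.

### 5.4. Multipliers and strict complementarity

The multiplier estimate used in [6] is $Z_k=\eta_kS(x_k)^{-1}$ with $\eta_k=\zeta/|p_k|$.

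**Corollary 5.6.** *For Algorithm 1, the matrices $Z_k$ are bounded for large $k$. Let $Z$ be a cluster point and put $\tilde u=DS(z)^*Z$. Then*
$$
|\tilde u-u|\le\omega,\qquad Z\succeq0,\qquad ZS(z)=0,\qquad Z+S(z)\succ0,
$$
*and $z$ minimizes $\langle\tilde u,x\rangle$ over $\Omega$.*

*Proof.* For large $k$, (6) gives $\|Z_k\|_2\le2\kappa$. Also $Z_kS(x_k)=\eta_kI\to0$.

Next, $DS(x_k)^*Z_k-u=s_k$. For large $k$, Theorem 5.3(a) gives
$$
|s_k|^2=\omega^2-2\zeta h_k/|p_k|<\omega^2.
$$

Let $\Pi$ be the orthogonal projector onto $\ker S(z)$. By (13) and $|p_k|\le m/d_k$,
$$
Z_k\succeq\frac{\eta_k}{2\tau_k}\Pi\succeq\frac\zeta{m\Gamma^m}\Pi.
$$
Passing to the limit proves the four relations. Finally, for $x\in\Omega$, concavity gives $\langle\tilde u,x-z\rangle\ge\operatorname{tr}(Z(S(x)-S(z)))\ge0$. ∎

**Remark 3.** For sensor network localization, [6, Appendix B] derives this estimate from the central path. For a uniquely localizable planar network, however, every primal feasible matrix has rank two [21], so there is no central path. Corollary 5.6 needs strict feasibility only for the dual problem, on which GDAM runs. With $\zeta=0.9999$, the estimates of Algorithm 1 eventually satisfy the primal equations with relative residual below $\omega<0.0142$.

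## 6. An algorithm with a polynomial rate

The constant in Theorem 5.5 is exponential in $m$. Progress can be slow when the iterates stay close to the boundary of $\Theta_\zeta$. We now lower $\zeta$ slightly whenever this happens. The main point is that $\Psi_k$ bounds the number of such events, independently of the accuracy.

Let $\zeta\in(\frac12,1)$, and put
$$
J=\lceil10m\log\Gamma\rceil,\qquad\gamma=\frac{1-\zeta}{5J}.
$$
Since $\Gamma\ge24$, we have $J\ge32$.

> **Algorithm 2.** Use the step (5) with $\zeta_0=\zeta$. For $k\ge1$, make the *reduction* $\zeta_k=\zeta_{k-1}-5\gamma$ if
> $$|p_k|\ge3\rho/\gamma,\qquad x_k\notin\Theta_{\zeta_{k-1}+\gamma},$$
> and fewer than $J$ reductions have been made. Otherwise put $\zeta_k=\zeta_{k-1}$.

**Theorem 6.1.** *Under (A1)–(A3), Algorithm 2 makes fewer than $J$ reductions. Its limit $z$ satisfies (E1) and is a $\sqrt2\,\omega$-Ekeland point. For $0<\epsilon\le R$, we have $|x_k-z|\le\epsilon$ whenever*
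$$
k\ge\frac{160\,mJ\kappa^2}{1-\zeta}\Big(\frac{4\kappa}{1-\zeta}+\log\frac R\epsilon\Big).
$$

*Proof.* The parameters are eventually equal to some $\zeta'\ge2\zeta-1>0$, and $1-\zeta'^2\le4\zeta(1-\zeta)\le2\omega^2$. Lemma 5.1 gives (E1). The proof of Theorem 5.3(a), applied to the late steps with $\zeta'$, gives the Ekeland property.

*Step 1: the effect of a reduction.* We first show that $h_k^-\ge-3\rho$ for all $k\ge1$. Initially, $h_0\ge-2|p_0|\ge-2\rho$. After a regular step, $h_{k+1}^-\ge h_k$ by (9). After any other step, (3) gives
$$
|p_{k+1}|\le\rho+4\alpha_k/d_k^2\le3\rho/2,
$$
so $h_{k+1}^-\ge-3\rho$. The claim follows by induction.

At a reduction we therefore have $|h_k^-|\le\gamma|p_k|$, and
$$
h_k=h_k^-+5\gamma|p_k|\ge4\gamma|p_k|\ge\max\{4h_k^-,\,12\rho\}. \tag{14}
$$
If there is no reduction, go to Step 3. Otherwise, let $k_1$ be the first one. By (9), (14) and $|p_k|\ge h_k/2$, induction shows that every step $k\ge k_1$ is regular and satisfies $h_{k+1}^-\ge h_k\ge12\rho$.

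*Step 2: counting the reductions.* Write $\log_+=\max\{0,\log\}$, and define
$$
\xi_k=\log_+\frac{\psi'(\tau_k)}{2h_k}\quad(k\ge k_1),\qquad\xi_k^-=\log_+\frac{\psi'(\tau_k)}{2h_k^-}\quad(k>k_1).
$$
We claim that
$$
4\Psi_{k+1}+\xi_{k+1}^-\le4\Psi_k+\xi_k\qquad(k\ge k_1). \tag{15}
$$
If $\xi_{k+1}^-=0$, this follows from Lemma 5.4. Otherwise $h_{k+1}^-<\psi'(\tau_{k+1})/2$. By (11) and (7),
$$
\psi'(\tau_k)\ge\frac{\tau_{k+1}}{\tau_k}\psi'(\tau_{k+1})\ge\frac34\psi'(\tau_{k+1}).
$$
Concavity of $\psi$, together with (9) and (11), now gives
$$
\Psi_k-\Psi_{k+1}\ge\alpha_k\big(\psi'(\tau_k)-h_{k+1}^-\big)\ge\frac{\alpha_k\psi'(\tau_{k+1})}4\ge\frac{\alpha_k}{4\tau_{k+1}}.
$$
On the other hand, since $h_{k+1}^-\ge h_k$,
$$
\xi_{k+1}^--\xi_k\le\log\frac{\psi'(\tau_{k+1})}{\psi'(\tau_k)}\le\log\frac{\tau_k}{\tau_{k+1}}\le\frac{\alpha_k}{\tau_{k+1}}.
$$
These two estimates prove (15).

Without a reduction, $\xi_k=\xi_k^-$. At a reduction $k>k_1$, (14) and (12) give $4h_k^-\le h_k\le\psi'(\tau_k)$, and so $\xi_k\le\xi_k^--\log2$. Thus the nonnegative quantity $4\Psi_k+\xi_k$ never increases, and it falls by at least $\log2$ at each reduction after the first.

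At $k=k_1$, (7), (14) and (6) give $2\tau_kh_k\ge4\gamma d_k|p_k|\ge2\gamma/\kappa$. Hence $\xi_{k_1}\le\log(m\kappa/(2\gamma))\le\log(J\Gamma)$. By Lemma 5.4, the number of reductions is at most
$$
1+\frac{4m\log\Gamma+\log(J\Gamma)}{\log2}\le1+\log_2J+\frac J{2\log2}<J,
$$
where the last inequality uses $J\ge32$.

*Step 3: the rate.* The cap on reductions is never active. So for every $k$, either $|p_k|<3\rho/\gamma$ or $h_k\ge\gamma|p_k|$. With (12), this gives $\gamma P_k\le3\rho+m/\tau_k$. Multiplying by $\alpha_k$ and using (6), we obtain
$$
\frac\gamma{32\kappa^2}\le3\rho\alpha_k+m\log\frac{\tau_k}{\tau_{k+1}}.
$$
Sum over the first $k$ steps and use $\rho\tau_0\le m\kappa/(1-\zeta)$. The result is
$$
|x_k-z|\le2\tau_k\le\frac{2R}{1-\zeta}\exp\Big(\frac{3\kappa}{1-\zeta}-\frac{\gamma k}{32m\kappa^2}\Big).
$$
Since $2/(1-\zeta)\le\exp(\kappa/(1-\zeta))$, the stated bound follows. ∎

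Each further digit of $z$ therefore costs $O(m^2\kappa^2\omega^{-2}\log\Gamma)$ iterations. The bound involves no error bound constant, no eigenvalue of $S(z)$, and no explicit dependence on $n$.

## 7. Application to finding small subgradients

Let $\mathcal F_n$ be the class of convex, 2-Lipschitz functions $F:\mathbb R^n\to[0,\infty)$ with $F(0)\le1$. A point $z$ is *$\sigma$-stationary* if $\operatorname{dist}(0,\partial F(z))\le\sigma$.

### 7.1. GDAM for maximum eigenvalue functions

**Corollary 7.1.** *Let $F(x)=\lambda_{\max}(A(x))$ belong to $\mathcal F_n$, where $A$ is an affine symmetric $m\times m$ matrix function with $\|A(x)-A(x')\|_2\le2|x-x'|$. Let $\sigma,\epsilon\in(0,1]$. Applied to the epigraph of $F$, Algorithm 2 comes within $\epsilon$ of a $\sigma$-stationary point in $\operatorname{poly}(m,1/\sigma)\,(1+\log(1/\epsilon))$ iterations.*

*Proof.* Minimize $y$ subject to $(yI-A(x))/\sqrt{5m}\succeq0$, starting from $(0,2)$ with $\zeta=1-\sigma^2/8$. Assumptions (A1)–(A3) hold with $R=6/\sigma$ and $d_0\ge1/\sqrt{5m}$. Thus $\kappa=O(\sqrt m/\sigma)$, and Theorem 6.1 gives the iteration count.

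The limit has the form $(z,F(z))$, and $2\omega^2\le\sigma^2/2$. If $\Delta=F(z)-F(x)>0$, the Ekeland property gives
$$
\Delta^2\le\tfrac12\sigma^2\big(\Delta^2+|x-z|^2\big),
$$
so $\Delta\le\sigma|x-z|$. Hence $z$ minimizes $F+\sigma|\cdot-z|$, which means that it is $\sigma$-stationary. ∎

### 7.2. Subgradient methods cannot converge linearly

By a subgradient method we mean any deterministic algorithm that receives the value of $F$ and one subgradient at each query point.

**Theorem 7.2.** *Let $0<\sigma\le1/8$, $N\ge1$ and $n\ge4N$. Consider a subgradient method that makes $N$ queries and returns a point $y$. There are $F\in\mathcal F_n$, with a minimizer in the unit ball, and valid oracle answers such that the following holds. If some convex combination of subgradients at points within distance $\epsilon$ of $y$ has norm at most $\sigma$, then*
$$
\epsilon\ge\tfrac1{64}(8N)^{-3\lceil2\sigma\sqrt N\rceil}.
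$$
*In particular, every $\sigma$-stationary point is at least this far from $y$.*

The function is built from $M$ blocks of affine pieces at widely separated scales. Each query reveals only one piece. A subgradient near the output must put substantial weight on every block, so its norm is at least of order $M/\sqrt N$.

*Proof.* Put
$$
M=\lceil2\sigma\sqrt N\rceil\le N,\quad T=N+M,\quad\delta=\frac1{8T},\quad r_j=(4T)^{-3j},\quad\beta_j=\frac{r_j}{4T^2}.
$$
Then
$$
\sum_{i>j}r_i\le2r_{j+1}=\delta\beta_j. \tag{16}
$$
Let $y_1,\dots,y_N$ be the queries, and let $y_{N+1}=\dots=y_T=y$.

*Step 1: construction.* In round $k=1,\dots,T$, after seeing $y_k$, we define an affine function $\ell_k$ and assign the index $k$ to a block $j_k\in\{1,\dots,M\}$.

Choose a unit vector $a_k$ orthogonal to $a_1,\dots,a_{k-1}$ and to $y_1,\dots,y_k$. For each $j$, choose
$$
b_{j,k}\in\{r_j-2\beta_j((k-1)T+i):i=1,\dots,T\}
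$$
such that
$$
|b_{j,k}-\ell_t(y_k)|\ge\beta_j\quad\text{for all }t<k. \tag{17}
$$
This is possible because each $t$ excludes at most one of the $T$ candidates. By construction,
$$
r_j/2\le b_{j,k}\le r_j,\qquad b_{j,t}\le b_{j,k}-2\beta_j\quad(t>k). \tag{18}
$$

Given the block $j_k$, set $\ell_k(x)=\langle a_k,x\rangle+b_{j_k,k}$. Let $Q_k$ be the set of nonnegative weight vectors $q\in\delta\mathbb Z^T$ such that

- $q_t=0$ for $t>k$;
- the total weight of each block is at most one;
- $|(q_1,\dots,q_{k-1})|\le\frac12-k\delta$.

The newest weight $q_k$ does not enter the last condition. Define
$$
F_k(x)=\max_{q\in Q_k}\sum_tq_t\ell_t(x).
$$

For $k\le N$, choose the block $j_k$ that makes $F_k(y_k)$ largest. Answer the query with the value and a subgradient of $\max_{t\le k}F_t$ at $y_k$, reusing the earlier answer if the query is repeated. For $k=N+j$, choose $j_k=j$.

Let $F=\max_{k\le T}F_k$. The $a_t$ are orthonormal and every admissible $q$ has $|q|\le2$, so $F$ is convex and 2-Lipschitz. Moreover, $F\ge0$ and $F(0)\le\sum_jr_j\le1$. The function vanishes at $-\sum_tb_{j_t,t}a_t$, which lies in the unit ball.

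*Step 2: the answers are valid for $F$.* It suffices to show that $F_{k'}(y_k)\le F_k(y_k)$ whenever $k\le N$ and $k'>k$. Indeed, $\max_{t\le k}F_t$ is then a convex minorant of $F$ that touches it at $y_k$.

Take $q\in Q_{k'}$, and call $\sum_tq_t\ell_t(y_k)$ its *value*. We have $\ell_t(y_k)=b_{j_t,t}$ for $t\ge k$, and
$$
|(q_1,\dots,q_k)|\le\tfrac12-(k+1)\delta. \tag{19}
$$
If $q$ has no weight beyond index $k$, then $q\in Q_k$ and we are done. Otherwise, let $i$ be the lowest-numbered block with weight on an index beyond $k$.

*Case 1: $q_k=0$ or $j_k\ge i$.* Consider the alternative in which round $k$ assigns its index to block $i$. Move to index $k$ all the weight that $q$ puts on indices $t\ge k$ of block $i$. By (18), the value rises by at least $2\delta\beta_i$.

Delete the other weights that $q$ had on indices $t\ge k$. They belong to blocks beyond $i$, so by (16) the loss is at most $\delta\beta_i$. The new vector is admissible for the alternative assignment. By the choice of $j_k$, the value of $q$ is at most $F_k(y_k)$.

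*Case 2: $q_k>0$ and $j:=j_k<i$.* Delete all weights beyond index $k$. By (16), the loss is at most $\delta\beta_j$, and block $j$ is unchanged.

If block $j$ has weight below one, add $\delta$ to $q_k$. This gains at least $\delta r_j/2\ge\delta\beta_j$. If the block has weight one, then $q_k\le1/2$ implies that it contains an index $t<k$ with $q_t>0$. Transfer weight $\delta$ between $t$ and $k$, toward the piece with the larger value at $y_k$. By (17), this gains at least $\delta\beta_j$.

By (19), the resulting vector lies in $Q_k$. Again the value of $q$ is at most $F_k(y_k)$.

*Step 3: no small subgradient near the output.* A convex combination as in the statement has the form $\sum_t\bar q_ta_t$ with $|\bar q|\le\sigma$. Here $\bar q$ is an average of weight vectors, each of which attains $F$ at some point within $\epsilon$ of $y$. By the Lipschitz bounds,
$$
\sum_t\bar q_t\ell_t(y)\ge F(y)-4\epsilon.
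$$

The total weight of $\bar q$ is at most $\sigma\sqrt T\le M/\sqrt2$. So some block $j$ has weight below $7/8$. Obtain $q'$ from $\bar q$ by adding $1/8$ at index $N+j$. Then $|q'|\le1/4$, and each block still has weight at most one.

Consider the vectors that lie coordinatewise between the two roundings of $q'$ to $\delta\mathbb Z$ and have block weights at most one. They form a polytope containing $q'$. Its vertices lie in $\delta\mathbb Z^T$, because the blocks are disjoint and $1/\delta$ is an integer. Each vertex has norm at most
$$
\tfrac14+\delta\sqrt T\le\tfrac38=\tfrac12-T\delta,
$$
so it belongs to $Q_T$. Hence $q'\in\operatorname{conv}Q_T$, and
$$
F(y)\ge\sum_tq_t'\ell_t(y)\ge F(y)-4\epsilon+\frac{r_j}{16}.
$$
Thus $\epsilon\ge r_M/64$. Since $T\le2N$, the theorem follows. ∎

### 7.3. A nearly matching upper bound

The next argument is a variant of recursive regularization [2, 8].

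**Proposition 7.3.** *For $\sigma,\epsilon\in(0,1)$, there is a subgradient method that comes within $\epsilon$ of a $\sigma$-stationary point of any $F\in\mathcal F_n$ using $O(\sigma^{-2}\log^2(2/(\sigma\epsilon)))$ queries.*

*Proof.* Put $M=\lceil\log_2(2/(\sigma\epsilon))\rceil$, $c=\sigma/\sqrt{2M}$, $t_j=2^{1-j}/\sigma^2$ and $y_0=0$. For $0\le j<M$, let $z_j$ minimize $F+|\cdot-y_j|^2/(2t_j)$. Then $v_j=(y_j-z_j)/t_j\in\partial F(z_j)$.

The ball of radius $2t_j$ about $y_j$ contains $z_j$. On it, the subproblem is 4-Lipschitz and $1/t_j$-strongly convex. After $k$ steps, the averaged projected subgradient method has objective error at most $2L^2/(\mu(k+1))$ on an $L$-Lipschitz, $\mu$-strongly convex function [17]. So $O(c^{-2})$ queries produce a point $y_{j+1}=z_j+t_{j+1}e_j$ with $|e_j|\le c$.

Monotonicity of $\partial F$ gives $\langle v_{j+1}-v_j,e_j-v_{j+1}\rangle\ge0$. Thus $v_{j+1}$ lies in the ball with diameter $[v_j,e_j]$, and
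$$
|v_{j+1}|\le\tfrac12\big(|v_j+e_j|+|v_j-e_j|\big)\le\sqrt{|v_j|^2+c^2}.
$$
Also $t_0|v_0|^2\le F(0)-F(z_0)\le1$. Hence $|v_{M-1}|^2\le\sigma^2/2+Mc^2=\sigma^2$, while $|y_M-z_{M-1}|\le ct_M\le\epsilon$. The total cost is $O(M^2/\sigma^2)$. ∎

For fixed $\sigma\le1/8$ and large $N$, the best dimension-free accuracy of a subgradient method therefore lies between $\exp(-C\sigma\sqrt N\log N)$ and $\exp(-c'\sigma\sqrt N)$, with absolute constants $C,c'>0$. For fixed $m$, Corollary 7.1 gives an accuracy that is exponential in $N$. The method of Proposition 7.3 spends part of its tolerance at every scale, whereas GDAM does so fewer than $J$ times.

## 8. Discussion

For (P), the parameter $\zeta$ fixes the constant in Ekeland's principle. It determines the closure of the set of possible outputs, and it decides whether the method is exact. The determinant structure of the barrier then keeps the slack proportional to the remaining distance, which gives the linear rate.

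These results have limits. The rate measures the distance to the limit, which need not solve (P) unless (10) holds. The theorems use the step size (5), and they do not cover the fixed-length or accelerated implementations of [6]. The constants are worst-case bounds, and we have made no numerical comparison. Theorem 7.2 concerns deterministic methods that receive one subgradient per query, so it does not show that the dependence on $m$ in Theorem 6.1 is necessary.

Two questions remain open. Is the factor $\Gamma^m$ for fixed $\zeta$ an artifact of the proof? Does the lower bound extend to randomized methods?
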